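\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ques}[thm]{Question}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\title{Reay Partitions of Random Gaussian Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many independent Gaussian points in $\R^d$ are needed before they can be split into $r$ parts, every $k$ of which have intersecting convex hulls. Counting dimensions shows that about $\frac{k-1}{k}rd$ points are necessary, and Tverberg's theorem shows that about $(r-1)d$ suffice. We prove that the dimension count is the asymptotic threshold as $d\to\infty$, for every fixed $r$ above an absolute constant and every $2\leq k\leq r$. Thus, for many parts, pairwise intersections appear at about half the Tverberg number. Some restriction on $r$ is needed: for three pairwise intersecting parts there is $c>0$ such that, with high probability, $(\frac32+c)d$ points are too few and $(2-c)d$ points are enough.
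\end{abstract}

\section{Introduction}

Tverberg's theorem \cite{Tv} says that any $(r-1)(d+1)+1$ points in $\R^d$ can be split into $r$ parts whose convex hulls share a point. A generic set with fewer points has no such partition, so choosing the points at random does not change this number. Reay \cite{Re} relaxed the requirement, asking only that every $k$ of the hulls share a point, and conjectured that the worst point sets still need the same number (see \cite{PS, A+} for some cases where this holds). For the relaxed problem, genericity only forces $N\geq r(\frac{k-1}{k}d+1)$, and between these two bounds the answer may depend on the point set.

White \cite{Wh} proposed Gaussian points as a setting for problems of this kind, and estimated by simulation that six Gaussian points in the plane have three pairwise intersecting parts with probability about $0.427$. We ask the following question: \emph{in high dimension, how many Gaussian points are needed for a Reay partition to exist?} Earlier work on random points concerns the type of a Radon partition \cite{FNP, CKNTW}, or a partition that is fixed or drawn independently of the points \cite{Co, DH, Wh}. Sober\'on \cite{So} used random partitions of arbitrary point sets to obtain Reay partitions with tolerance. We know of no earlier bounds on our threshold besides the two deterministic ones above.

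In Section 2 we describe Reay partitions by a linear equation whose unknowns range over a union of cones. In Section 3 we show that for all fixed $r$ above an absolute constant, and all $k$, the threshold is $(1+o(1))\frac{k-1}{k}rd$ (Theorem \ref{many}). By Radon's theorem this also holds for $r=2$. We show that it fails for $r=3$, $k=2$, where neither deterministic bound is asymptotically correct (Theorem \ref{three}). In the plane, six equals both $\lceil3(d+2)/2\rceil$ and $2d+2$. White's number $0.427$ therefore belongs to two natural sequences of probabilities, and it follows that the first tends to $0$ and the second to $1$. Section 4 lists some remaining questions.

\section{Reay partitions}

\begin{df}
Let $2\leq k\leq r$. Disjoint sets $A_1,\ldots,A_r\subseteq[N]$ form an \emph{$(r,k)$-Reay partition} for $x_1,\ldots,x_N\in\R^d$ if every $k$ of the sets $\conv\{x_i:i\in A_a\}$ have a common point.
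\end{df}

Unused points may be added to any part, so the existence of such a partition is preserved when points are added. If points in strong general position have an $(r,k)$-Reay partition, then
\begin{equation}\label{dim}
N\geq r\Big(\frac{k-1}{k}\,d+1\Big),
\end{equation}
as shown by Asada et al.\ in the proof of \cite[Theorem 2.4]{A+}. Gaussian points are almost surely in strong general position, since this is a generic condition \cite{PS2}.

\subsection{A linear equation for Reay partitions}
We use one copy of Sarkaria's tensor construction \cite{Sa} for each $k$-subset of the parts. Throughout, $\|\cdot\|$ is the Hilbert--Schmidt norm and $\preceq$ is the positive semidefinite order.

\begin{df}
For each $k$-subset $S\subseteq[r]$, let $e_{a,S}$, $a\in S$, be unit vectors forming a regular simplex centered at the origin of a $(k-1)$-dimensional space $H_S$. Let $H$ be the orthogonal sum of the spaces $H_S$. For $a\in[r]$, let $C_a$ and $E_a$ be the cone and the subspace spanned by the orthonormal vectors $e_{a,S}$, $S\ni a$, and let $P_a$ be the orthogonal projection onto $E_a$. Denote
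$$m=\dim H,\qquad \ell=\dim E_a=\binom{r-1}{k-1},\qquad \alpha=\frac{\ell}{m}=\frac{k}{(k-1)r}.$$
\end{df}

Suppose that $[N]=A_1\cup\dots\cup A_r$ is a partition and $u_i=\sum_{S\ni a}y_{i,S}e_{a,S}\in C_a$ for $i\in A_a$. Expanding the norm gives
\begin{equation}\label{tensor}
\Big\|\sum_{i=1}^N x_iu_i^T\Big\|^2=\frac1{k-1}\sum_S\sum_{\{a,b\}\subseteq S}|z_{a,S}-z_{b,S}|^2,
\qquad z_{a,S}=\sum_{i\in A_a}y_{i,S}x_i.
\end{equation}
Reay partitions thus correspond to solutions of $\sum_i x_iu_i^T=0$ with $u_i\in\bigcup_a C_a$, in which all the sums $\sum_{i\in A_a}y_{i,S}$ equal $1$.

The vertices of a regular simplex form a tight frame, so
\begin{equation}\label{frame}
\frac1r\sum_a P_a=\alpha I,\qquad\text{and}\qquad
\Big|\sum_a v_a\Big|^2\leq 2\sum_a|v_a|^2\quad\text{for }v_a\in E_a.
\end{equation}
The inequality follows from the identity, Cauchy--Schwarz and $\alpha r\leq2$. The unit vectors $b_a=\ell^{-1/2}\sum_{S\ni a}e_{a,S}$ sum to zero, and by symmetry they also form a regular simplex. Let $H_0$ be their span, and let $\Pi_0,\Pi_1$ be the projections onto $H_0$ and $H_0^\perp$. Then $\frac1r\sum_a b_ab_a^T=\frac1{r-1}\Pi_0$.

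We will need the following form of Jensen's inequality. For $f=-\log$ it is the Gaussian case of Barthe's reverse Brascamp--Lieb inequality \cite{Ba}. Traces, determinants and inverses of operators on $E_a$ are always taken within $E_a$.

\begin{lem}\label{jensen}
Let $K_a$ be positive definite on $E_a$, and let $\alpha M\succeq\frac1r\sum_a K_a$. If $f$ is convex and nonincreasing on $(0,\infty)$, then $\alpha\tr f(M)\leq\frac1r\sum_a\tr f(K_a)$.
\end{lem}
\begin{proof}
Let $v_{a,i}$ be an orthonormal eigenbasis of $K_a$, with eigenvalues $\kappa_{a,i}$. For a unit vector $z$, the weights $\langle z,v_{a,i}\rangle^2/(\alpha r)$ sum to $1$. Hence $f(\langle z,Mz\rangle)\leq\frac1{\alpha r}\sum_{a,i}\langle z,v_{a,i}\rangle^2f(\kappa_{a,i})$. Sum this over an orthonormal eigenbasis of $M$.
\end{proof}

\subsubsection{Examples}
\begin{enumerate}
\item If $k=r$, each $C_a$ is a ray, and (\ref{dim}) is the Tverberg number.
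\item If $k=2$, a vector in $H$ is a flow along the edges of the complete graph on $[r]$, and $C_a$ consists of the flows that use only edges leaving $a$. The bound (\ref{dim}) is $r(d+2)/2$. A partition into equal parts that is fixed in advance needs about twice as many Gaussian points, because two sets of $(1-\eps)d$ such points can be separated with probability tending to $1$ \cite{Co}.
\end{enumerate}

\section{Random Reay partitions}

From now on $x_1,\ldots,x_N\in\R^d$ are independent standard Gaussian vectors, and $X$ is the matrix with these columns. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $d\to\infty$, with $r$ and $k$ fixed.

\begin{thm}\label{many}
There is an absolute constant $r_0$ with the following property. Fix $r\geq r_0$, $2\leq k\leq r$ and $\eps>0$. If
$$N\geq(1+\eps)\,\frac{k-1}{k}\,rd,$$
then w.h.p.\ the points $x_1,\ldots,x_N$ have an $(r,k)$-Reay partition.
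\end{thm}

By (\ref{dim}), there is almost surely no such partition when $N\leq\frac{k-1}{k}rd$.

\begin{thm}\label{three}
There is an absolute constant $c>0$ such that w.h.p.\ the points $x_1,\ldots,x_N$ have a $(3,2)$-Reay partition if $N\geq(2-c)d$, and have none if $N\leq(\frac32+c)d$.
\end{thm}

To find partitions, we first reduce the problem to making the hulls nearly intersect. A second moment argument then reduces Theorem \ref{many} to an inequality for a single random vector in $H$, which does not involve $d$.

The letter $C$ denotes constants that do not depend on $d$ or on the small parameter being chosen. When $N=O(d)$, w.h.p.\ $\|X\|_{\rm op}\leq C\sqrt d$. We write $\omega_n$ for the volume of the unit ball in $\R^n$, and note that
\begin{equation}\label{radial}
\int_{w\in\R^n,\ |w|\leq2}|w|^{-s}\,dw\leq n2^n\omega_n\qquad\text{for }0\leq s\leq n-1.
\end{equation}

\subsection{Convex hulls that nearly intersect}
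The next proof adapts the usual argument for the least singular value of a tall random matrix (see \cite{LPRT}).

\begin{prop}\label{near}
Fix $k\geq2$, $0<\gamma<1$ and $C_0$, and let $N\leq C_0d$. There is $\eta=\eta(k,\gamma,C_0)>0$ such that w.h.p.\ the following holds for all disjoint $A_1,\ldots,A_k\subseteq[N]$ of size at most $d$, and all convex combinations $q_a=\sum_{i\in A_a}\lambda_ix_i$.

If at least $(k-1+\gamma)d$ of the coefficients $\lambda_i$ are at least $\gamma/d$, and $|q_a-q_b|\leq\eta$ for all $a,b$, then the $k$ sets $\conv\{x_i:i\in A_a\}$ have a common point.
\end{prop}
\begin{proof}
Let $B_a=\{i\in A_a:\lambda_i\geq\gamma/d\}$ and $n_a=|B_a|$, so that $\gamma d\leq n_a\leq d$. Define
$$g_a(v)=\min_{t\in\R}\sum_{i\in B_a}|\langle v,x_i\rangle-t|.$$
Suppose the hulls have no common point. Separating their product from the diagonal of $(\R^d)^k$, we obtain vectors $v_a$ with $\sum_a v_a=0$, such that the numbers $t_a=\min_{i\in A_a}\langle v_a,x_i\rangle$ have a positive sum. We may assume that $|v_1|=\max_a|v_a|=1$. Then
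$$\frac\gamma d\sum_a g_a(v_a)\leq\sum_a\big(\langle v_a,q_a\rangle-t_a\big)\leq\sum_a\langle v_a,q_a-q_1\rangle\leq k\eta.$$
If $\|X\|_{\rm op}\leq C\sqrt d$, each $g_a$ is $Cd$-Lipschitz. Write $w_1=-(w_2+\dots+w_k)$ and consider
$$\mathcal W=\big\{(w_2,\ldots,w_k):\ |w_1|\geq\tfrac12,\ \ |w_a|\leq2\text{ and }g_a(w_a)\leq C\eta d\text{ for all }a\in[k]\big\}.$$
For $\eta\leq\frac1{2k}$, this set contains all tuples with $|w_a-v_a|\leq\eta$ for $a\geq2$, so its volume is at least $(\omega_d\eta^d)^{k-1}$.

We show that such a large volume is unlikely for fixed $B_1,\ldots,B_k$. The projection of the $\ell_1$-ball of radius $s$ in $\R^n$ onto $\one^\perp$ has volume at most half the surface area of the ball, which is at most $(Cs/n)^{n-1}$. The standard Gaussian density is at most $1$, so for fixed $w$,
$$\bbP\big(g_a(w)\leq C\eta d\big)\leq(C\eta/|w|)^{n_a-1}.$$
The functions $g_a$ are independent. By (\ref{radial}), the expected volume of $\mathcal W$ is therefore at most $C^d\omega_d^{k-1}\eta^{(k-1+\gamma)d-k}$. Markov's inequality bounds the probability in question by $C^d\eta^{\gamma d-k}$. There are at most $(k+1)^N$ choices of the sets $B_a$, so a small $\eta$ suffices.
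\end{proof}

\subsection{Probability of obtaining an approximate solution}
We write $\MI(U;U')$ for mutual information, the relative entropy of the joint law of $(U,U')$ with respect to the product of its marginals.

\begin{df}
A bounded random vector $U\in H$ with mean zero and invertible covariance $Q$ is \emph{admissible} if, for every $U'$ jointly distributed with $U$ and having the same law,
\begin{equation}\label{adm}
2\,\MI(U;U')\geq-\alpha\log\det(I-RR^T),\qquad R=Q^{-1/2}\,\E[UU'^T]\,Q^{-1/2}.
\end{equation}
\end{df}

The second moment computation below is of the kind used for balancing Gaussian vectors \cite{TMR}. Combining a weak second moment bound with concentration is an idea of Frieze \cite{Fr}.

\begin{prop}\label{second}
Let $\pi$ be the law of an admissible vector, let $d\leq\alpha N$, and fix $\eta>0$. There is a sequence $\delta_N\to0$ such that w.h.p.\ there are $u_1,\ldots,u_N$ in the support of $\pi$, whose empirical distribution is within $\delta_N$ of $\pi$ in the L\'evy--Prokhorov metric, and which satisfy $\|\sum_i x_iu_i^T\|\leq\eta N$.
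\end{prop}
\begin{proof}
After a linear change of variables we may assume that $Q=I$. Let $\Omega$ be the support of $\pi$, and let $\mathcal G\subseteq\Omega^N$ be the set of sequences with empirical distribution within $\delta_N$ of $\pi$. Choose $\delta_N\to0$ so that $\pi^N(\mathcal G)\geq\frac12$. For a fixed $t>0$, define
$$Z=\int_{\mathcal G}\exp\Big(-\frac t{2N}\Big\|\sum_i x_iu_i^T\Big\|^2\Big)\,d\pi^N(u).$$
The rows of $N^{-1/2}\sum_i x_iu_i^T$ are independent Gaussian vectors with covariance $Q_u=\frac1N\sum_i u_iu_i^T$, and $Q_u=I+o(1)$ on $\mathcal G$. Hence
$$\E Z=\int_{\mathcal G}\det(I+tQ_u)^{-d/2}\,d\pi^N=(1+t)^{-md/2}e^{o(N)}.$$

For a probability measure $\nu$ on $\Omega^2$, let $Q_\nu$ be its $2m\times2m$ matrix of second moments, and let $F(\nu)$ be the positive part of $-\frac12\log\det\frac{I+tQ_\nu}{1+t}$. Then $F$ is continuous, and the same computation gives
$$\E Z^2\leq(1+t)^{-md}\int_{\mathcal G^2}e^{\alpha NF(\nu_{u,u'})}\,d\pi^N(u)\,d\pi^N(u'),$$
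where $\nu_{u,u'}$ is the empirical distribution of the pairs $(u_i,u_i')$. By Sanov's theorem and Varadhan's upper bound \cite[Theorem 6.2.10 and Section 4.3]{DZ}, for each $\delta>0$ the exponential growth rate of this integral is at most the supremum of $\alpha F(\nu)-D(\nu\,\|\,\pi\otimes\pi)$ over all $\nu$ with both marginals within $\delta$ of $\pi$. By compactness and upper semicontinuity, as $\delta\to0$ this tends to the supremum over measures with both marginals equal to $\pi$. For such measures,
$$F(\nu)=-\tfrac12\log\det\Big(I-\frac{t^2}{(1+t)^2}RR^T\Big)\leq-\tfrac12\log\det(I-RR^T),$$
so the supremum is at most $0$ by (\ref{adm}). Thus $\E Z^2\leq e^{o(N)}(\E Z)^2$, and the Paley--Zygmund inequality gives $\bbP(Z\geq\frac12\E Z)\geq e^{-o(N)}$.

Let $\Phi=\min_{u\in\mathcal G}\|\sum_i x_iu_i^T\|$. If $Z\geq\frac12\E Z$, then $\Phi^2\leq\frac Nt\big(md\log(1+t)+o(N)\big)$. Taking $t$ large, we get $\bbP(\Phi\leq\eta N/2)\geq e^{-o(N)}$. But $\Phi$ is a $C\sqrt N$-Lipschitz function of $X$, so Gaussian concentration gives $\bbP(|\Phi-\E\Phi|\geq\eta N/4)\leq2e^{-\eta^2N/C}$. It follows that $\E\Phi\leq3\eta N/4$ for large $N$, and then that $\Phi\leq\eta N$ w.h.p.
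\end{proof}

\subsection{The case of many parts}
We now construct an admissible vector with values in $\bigcup_a C_a$. Assume that $k<r$, so that $\ell\geq r-1$. Until the end of the proof of Proposition \ref{info}, all constants are absolute, and $r$ is larger than an absolute constant.

Let $\zeta$ be a standard normal variable conditioned to have absolute value at most $5\sqrt{\log\ell}$, and then rescaled to have variance $1$. Then $|\zeta|\leq6\sqrt{\log\ell}$. The relative entropy of $\zeta$ with respect to a standard normal is at most $\ell^{-12}$: this is clear before rescaling, and matching the variance can only decrease it. Let $\sigma$ be uniform on $[r]$, and let $\zeta_0$ and the $\zeta_S$ be copies of $\zeta$, all independent. With $L=24\sqrt{\log\ell}$ and $\mu=L\sqrt\ell$, define
\begin{equation}\label{U}
U=\sum_{S\ni\sigma}(L+\zeta_0+\zeta_S)\,e_{\sigma,S}.
\end{equation}
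The coefficients lie in $[L/2,3L/2]$. So $U$ determines $\sigma$, and $|U|\leq2\mu$. Given $\sigma=a$, the vector $U$ has mean $\mu b_a$ and covariance $\Gamma_a=P_a+\ell b_ab_a^T$. Hence $\E U=0$ and
$$Q=\alpha(I+\Lambda\Pi_0),\qquad\Lambda=\frac{\ell+\mu^2}{\alpha(r-1)}\in\big[\tfrac12\mu^2,\,2\mu^2\big],$$
where we used $1\leq\alpha(r-1)\leq2$.

\begin{prop}\label{info}
There is an absolute constant $r_0$ such that the vector (\ref{U}) is admissible whenever $r\geq r_0$ and $2\leq k<r$.
\end{prop}
\begin{proof}
We may assume that $\MI=\MI(U;U')$ is finite. Define the following functions of $U'$:
$$p_a=\bbP(\sigma=a\mid U'),\quad m_a=\E[U\mid U',\sigma=a],\quad\hat U=\sum_a p_am_a,\quad B=\sum_a p_ab_a.$$
Note that $|B|^2=(r\sum_a p_a^2-1)/(r-1)$. Define also the matrices
$$K_a=\E\big[(U-m_a)(U-m_a)^T\mid\sigma=a\big],\qquad W=(r-1)\,\E[BB^T],$$
$$J=\alpha^{-1}\E[\hat U\hat U^T],\qquad M=I+\Lambda\Pi_0-J.$$
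By the law of total variance, $K_a\preceq\Gamma_a$, $W\preceq\Pi_0$ and $\alpha M\succeq\frac1r\sum_a K_a$. The number $\chi=\tr W$ measures how much $U'$ reveals about $\sigma$. We first estimate both sides of (\ref{adm}), and then compare them according to the size of $\chi$.

\medskip\noindent\emph{The left side.}
We have $\MI=\MI(\sigma;U')+\MI(U;U'\mid\sigma)$. The function $(x\log x-x+1)/(x-1)^2$ is decreasing, so it is at least $(\log r-1)/(r-1)$ on $[0,r]$. Taking $x=rp_a$ and averaging gives $\MI(\sigma;U')\geq(\log r-1)\E|B|^2$. (A sharper inequality of this type underlies the second moment method for graph coloring \cite{AN}.)

Given $\sigma=a$, the vector $U$ is an affine image of $\ell+1$ copies of $\zeta$. By data processing, its entropy in $E_a$ is at least $\frac12\log\det(2\pi e\Gamma_a)-(\ell+1)\ell^{-12}$. Given $U'$ as well, its entropy is at most $\frac12\log\det(2\pi eK_a)$. In particular $K_a$ is positive definite on $E_a$, and
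\begin{equation}\label{left}
2\MI\geq2(\log r-1)\,\E|B|^2+\frac1r\sum_a\log\frac{1+\ell}{\det K_a}-\ell^{-10}.
\end{equation}

\medskip\noindent\emph{The right side.}
The error of the best linear predictor of $U$ from $U'$ has covariance $Q^{1/2}(I-RR^T)Q^{1/2}$, which is at least the covariance $\alpha M$ of $U-\hat U$. Let $\lambda_1\geq\dots\geq\lambda_m$ be the eigenvalues of $M$. They are at most $1+\Lambda$, and $\lambda_i\leq1$ for $i\geq r$. Writing $\log^-x=\max(-\log x,0)$, we see that the right side of (\ref{adm}) is at most
\begin{equation}\label{right}
\Delta=\alpha\log\frac{(1+\Lambda)^{r-1}}{\det M}=\alpha\tr\log^-M+\alpha\sum_{i<r}\log\frac{1+\Lambda}{\max(\lambda_i,1)}.
\end{equation}
We have $\hat U=\mu B+\E[U-\mu b_\sigma\mid U']$, and $U-\mu b_\sigma$ has covariance at most $\alpha(1+\ell)I$. Hence
\begin{equation}\label{J}
J\preceq(1+L^{-1})\Lambda W+(1+L)(1+\ell)I\preceq\Lambda\big(W+\tfrac1{10}I\big).
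\end{equation}
Call an index $i<r$ \emph{low} if $\lambda_i<\Lambda/10$. By (\ref{J}), the quadratic form of $M$ is at least $\Lambda/10$ on the span of the eigenvectors of $W$ in $H_0$ with eigenvalue at most $\frac45$. So there are at most $\frac54\chi$ low indices. Since $\sum_{i<r}\lambda_i\geq\tr\Pi_0M$, the other indices contribute to the last term of (\ref{right}) at most
\begin{equation}\label{notlow}
\frac{10\alpha}\Lambda\sum_{i<r}(1+\Lambda-\lambda_i)\leq\frac{10}\Lambda\,\E|\Pi_0\hat U|^2.
\end{equation}

\medskip\noindent\emph{The case $\chi\geq\frac14$.}
By (\ref{frame}), $\E|\hat U|^2\leq8\mu^2\,\E\sum_a p_a^2=8\mu^2(1+\chi)/r$, so (\ref{notlow}) is at most $C\chi/r$.

Let $\kappa_a=\max(\|K_a\|_{\rm op},1)\leq1+\ell$, and relabel so that $\kappa_1\geq\dots\geq\kappa_r$. Since $K_a\preceq\Gamma_a$, at most one eigenvalue of $K_a$ exceeds $1$. Lemma \ref{jensen} therefore gives
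\begin{equation}\label{split}
\frac1r\sum_a\log\frac{1+\ell}{\det K_a}\geq\alpha\tr\log^-M+\frac1r\sum_a\log\frac{1+\ell}{\kappa_a}.
\end{equation}
Let $v$ be a top eigenvector of $K_a$ with $|v|^2=\|K_a\|_{\rm op}$, and write $v=sb_a+w$ with $w\perp b_a$. From $vv^T\preceq K_a\preceq\Gamma_a$ we get $|w|\leq1$. So $\kappa_a\leq s^2+1$, and
$$\kappa_ab_ab_a^T\preceq2vv^T+2ww^T+b_ab_a^T\preceq2K_a+3P_a.$$
Summing, $\sum_a\kappa_ab_ab_a^T\preceq4M+6I$. On $H_0$, the matrix on the left is isometric to $\frac r{r-1}$ times the compression of $\operatorname{diag}(\kappa_1,\ldots,\kappa_r)$ to $\one^\perp$. Cauchy interlacing now gives $\kappa_{i+1}\leq10\max(\lambda_i,1)$ for $i<r$. Since $\alpha=\frac1r+\frac1{(k-1)r}$, we obtain
$$\alpha\log\frac{1+\Lambda}{\max(\lambda_i,1)}\leq\frac1r\log\frac{1+\ell}{\kappa_{i+1}}+\frac\tau r,\qquad
\tau=\log\frac{10(1+\Lambda)}{1+\ell}+\frac{\log(1+\Lambda)}{k-1}.$$
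We have $1+\Lambda\leq C\ell\log\ell$ and $\log\ell\leq(k-1)\log\frac{er}{k-1}$. Thus, uniformly in $k$,
$$\tau\leq\log\frac{er}{k-1}+\Big(1+\frac1{k-1}\Big)\log\log\ell+C\leq\log r+2\log\log r+C.$$
Apply this to the low indices, and combine it with (\ref{left}), (\ref{right}) and (\ref{split}). For large $r$,
$$2\MI-\Delta\geq\frac\chi r\Big(2\log r-\frac54\tau-C\Big)-\ell^{-10}>0.$$

\medskip\noindent\emph{The case $\chi<\frac14$.}
Now there are no low indices, and $J\preceq\frac\Lambda2I$ by (\ref{J}). Write $J$ in blocks with respect to $H_0\oplus H_0^\perp$. Completing the square, we find that for $v=v_0+v_1$,
$$\langle v,(I-M)v\rangle\leq-\tfrac\Lambda2|v_0|^2+2\langle v_0,J_{01}v_1\rangle+\langle v_1,J_{11}v_1\rangle\leq\tfrac2\Lambda|J_{01}v_1|^2+\langle v_1,J_{11}v_1\rangle.$$
Since $J\succeq0$ and $J_{11}\preceq I$, we have $J_{01}J_{10}\preceq J_{00}$. So $\tr(I-M)_+\leq\tr J_{11}+\frac2\Lambda\tr J_{00}$. The function $\psi(x)=\log^-x-(1-x)_+$ is convex and nonincreasing. By Lemma \ref{jensen}, (\ref{right}) and (\ref{notlow}),
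\begin{equation}\label{fine1}
\Delta\leq\frac1r\sum_a\tr\psi(K_a)+\E\Big[|\Pi_1\hat U|^2+\frac{12}\Lambda|\Pi_0\hat U|^2\Big].
\end{equation}
On the other hand, if $s_1\geq\dots\geq s_\ell$ are the eigenvalues of $K_a$, then
\begin{equation}\label{fine2}
\log\frac{1+\ell}{\det K_a}-\tr\psi(K_a)\geq1-\frac{s_1}{1+\ell}+\sum_{i>1}(1-s_i)\geq\tr\big(\Gamma_a^{-1}(\Gamma_a-K_a)\big).
\end{equation}
For the first inequality, recall that $s_i\leq1$ for $i>1$, and use $\log x\geq1-1/x$ if $s_1\geq1$ and $\log(1+\ell)\geq1$ otherwise. The second follows from $\langle b_a,K_ab_a\rangle\leq s_1$.

Write $m_a-\mu b_a=\Gamma_ah_a=h_a+\sqrt\ell\,t_ab_a$, where $h_a\in E_a$ and $t_a=\sqrt\ell\,\langle b_a,h_a\rangle$, and put $h=\sum_a p_ah_a$. The matrix $\Gamma_a-K_a$ is the covariance of $m_a$ given $\sigma=a$. So the average over $a$ of the right side of (\ref{fine2}) is $\E\sum_a p_a(|h_a|^2+t_a^2)$. Also,
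\begin{equation}\label{Uhat}
\hat U=\mu B+\sqrt\ell\sum_a p_at_ab_a+h,
\end{equation}
and the first two terms lie in $H_0$. The bracket in (\ref{fine1}) is therefore at most $|h|^2+72|B|^2+\frac12\sum_a p_at_a^2$. Together with (\ref{left}), this gives $2\MI-\Delta\geq\E\Theta-\ell^{-10}$, where
$$\Theta=(2\log r-74)|B|^2+\frac12\sum_a p_at_a^2+\Big(\sum_a p_a|h_a|^2-|h|^2\Big).$$
All three terms are nonnegative, and we claim that $\Theta\geq|\hat U|^2/(3\mu^2)$. If all $p_a\leq\frac14$, then (\ref{frame}) gives $|h|^2\leq\frac12\sum_a p_a|h_a|^2$. The last term of $\Theta$ is then at least $|h|^2$, and the claim follows from (\ref{Uhat}). Otherwise $|B|^2\geq\frac1{20}$, so $\Theta\geq\frac43$ for large $r$, and the claim follows from $|\hat U|\leq2\mu$.

Thus $2\MI\geq\Delta$, unless $\E|\hat U|^2\leq3\mu^2\ell^{-10}$. In that last situation we verify (\ref{adm}) directly. Since $Q\succeq I/r$, we have $\|R\|^2\leq\E|Q^{-1/2}\hat U|^2\leq3r\mu^2\ell^{-10}$. Hence the variable
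$$Y=\langle Q^{-1/2}U,\ RQ^{-1/2}U'\rangle$$
satisfies $|Y|\leq4r\mu^2\|R\|\leq1$. Under the joint law its mean is $\|R\|^2$. Under the product law its mean is $0$ and its variance is $\|R\|^2$. The variational formula for relative entropy, and the bound $e^y\leq1+y+\frac34y^2$ on $[-1,1]$, give
$$\MI\geq\|R\|^2-\log\big(1+\tfrac34\|R\|^2\big)\geq\tfrac14\|R\|^2.$$
The right side of (\ref{adm}) is at most $2\alpha\|R\|^2$, and $\alpha\leq\frac14$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{many}]
For $k=r$ this follows from Tverberg's theorem. For $k<r$, by monotonicity we may assume that $(1+\eps)\frac{k-1}k<1$ and $N=\lceil(1+\eps)d/\alpha\rceil$. Let $\eta$ be given by Proposition \ref{near} for $\gamma=\min(\eps/2,1/3)$. Apply Proposition \ref{second} to the vector (\ref{U}), with a small $\eta'$ in place of $\eta$, and put $A_a=\{i:u_i\in C_a\}$.

The support of $U$ consists of $r$ disjoint compact pieces, one in each cone $C_a$. Convergence of the empirical distribution therefore gives, in the notation of (\ref{tensor}),
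$$|A_a|=(1+o(1))\frac Nr,\qquad\sum_{i\in A_a}y_{i,S}=(1+o(1))\frac{LN}r\quad\text{for }S\ni a.$$
Fix $S$, and let $q_a=z_{a,S}/\sum_{i\in A_a}y_{i,S}$ for $a\in S$. For large $d$ we have $|A_a|\leq d$ and $\sum_{a\in S}|A_a|\geq(k-1+\gamma)d$. Each coefficient of the convex combination $q_a$ is at least $1/(3d)$. By (\ref{tensor}), $|z_{a,S}-z_{b,S}|\leq\sqrt k\,\eta'N$, and the bound on $\|X\|_{\rm op}$ gives $|z_{a,S}|=O(N)$. Hence $|q_a-q_b|\leq r\sqrt k\,\eta'/L+o(1)\leq\eta$ for small $\eta'$. By Proposition \ref{near}, the hulls indexed by $S$ have a common point.
\end{proof}

\subsection{The case $r=3$}
We prove the two halves of Theorem \ref{three} separately, each for all sufficiently small $c>0$.

\subsubsection{The case $N\geq(2-c)d$}
We use the generalized van Kampen--Flores theorem \cite[Theorem 6.3]{BFZ} in the following form: any $2D+5$ points in $\R^D$ contain three disjoint sets, each of size at most $\lceil2D/3\rceil+1$, whose convex hulls share a point.

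Let $D=\lfloor(1-c)d\rfloor$. By monotonicity we may take $N=2D+5$. Let $x_i'$ consist of the first $D$ coordinates of $x_i$. Given disjoint $B_1,B_2,B_3\subseteq[N]$ and a vector $y$ supported on their union, put $z_a=\sum_{i\in B_a}y_ix_i'$ and $Ty=(z_1-z_2,z_1-z_3,z_2-z_3)$. W.h.p.\ all of these maps satisfy $\|T\|_{\rm op}\leq C\sqrt D$.

\begin{lem}\label{spread}
There is an absolute constant $\theta_0>0$ such that w.h.p.\ $|Ty|\geq\theta_0\sqrt D\,|y|$ for all $y$, whenever each $|B_a|\leq0.67D$ and $\sum_a|B_a|\leq1.9D$.
\end{lem}
\begin{proof}
By enlarging the sets we may assume that their total size is $n=\lfloor1.9D\rfloor$, so any two of them have at least $1.2D$ elements together. Let $s_a$ be the norm of the restriction of $y$ to $B_a$. Suppose that a unit vector violates the inequality, and relabel so that it has $s_1\geq1/\sqrt3$. For small $\theta_0$, the set
$$\big\{y:\ |y|\leq2,\ s_1\geq\tfrac12,\ |Ty|\leq C\theta_0\sqrt D\big\}$$
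then contains a ball of radius $\theta_0$, and so has volume at least $\omega_n\theta_0^n$.

For fixed $y$, the pair $(z_1-z_2,z_1-z_3)$ consists of $D$ independent planar Gaussian vectors, whose covariance has determinant $s_1^2s_2^2+s_1^2s_3^2+s_2^2s_3^2$. So $y$ lies in the above set with probability at most $(C\theta_0)^{2D}(s_2^2+s_3^2)^{-D/2}$. By (\ref{radial}) and the bound $\omega_j\omega_{n-j}\leq2^{n/2}\omega_n$, the expected volume is at most $C^D\omega_n\theta_0^{2D}$. Markov's inequality and a union bound give a failure probability of at most $4^NC^D\theta_0^{D/10}+o(1)$.
\end{proof}

Apply the van Kampen--Flores theorem to the points $x_i'$. We obtain sets $A_1,A_2,A_3$ of size at most $0.67D$, and convex coefficients $\lambda_i$ on each of them, with $T\lambda=0$. We choose these as a measurable function of the points $x_i'$ alone.

Call $i$ \emph{heavy} if $\lambda_i\geq\theta|\lambda|/\sqrt N$, and let $y$ be the restriction of $\lambda$ to the heavy indices. Then $|\lambda-y|\leq\theta|\lambda|$. If at most $1.9D$ indices were heavy, Lemma \ref{spread} would give $\theta_0(1-\theta)\leq C\theta$. So for a small absolute constant $\theta$, w.h.p.\ more than $1.9D$ indices are heavy. Since $\sum_i\lambda_i=3$, this implies $|\lambda|\leq C/\sqrt d$. Also $|\lambda|\geq3/\sqrt N$, so each heavy coefficient is at least $\theta/d$. Any two of the sets contain at least $1.2D\geq1.1d$ heavy indices.

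The points $q_a=\sum_{i\in A_a}\lambda_ix_i$ agree in their first $D$ coordinates. The other coordinates of the $x_i$ are independent of $\lambda$, so w.h.p.\ $|q_a-q_b|\leq2\sqrt{d-D}\,|\lambda|\leq C\sqrt c$. Apply Proposition \ref{near} with $k=2$, $C_0=2$ and $\gamma=\min(\theta,0.1)$. Its constant $\eta$ does not depend on $c$, so for small $c$ every two of the three hulls intersect in $\R^d$. \qed

\subsubsection{The case $N\leq(\frac32+c)d$}
White \cite{Wh} suggested looking for a kinematic formula involving several cones. The following inequality is enough for our purposes.

\begin{lem}\label{kinematic}
Let $S_1,S_2,S_3\subseteq[N]$ have size $d+1$, and let $\mathbb S_j$ be the sphere of unit vectors supported on $S_j$. Let $\mathcal E\subseteq\mathbb S_1\times\mathbb S_2\times\mathbb S_3$ be a Borel set of linearly independent triples. The probability that $\ker X$ contains a triple from $\mathcal E$ is at most
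$$8(d+1)^2\ \E\big[\one_{\mathcal E}(u_1,u_2,u_3)\,(\det G)^{-d/2}\big],$$
where the $u_j\in\mathbb S_j$ are independent and uniform, and $G$ is their Gram matrix.
\end{lem}
\begin{proof}
Apply the Kac--Rice formula \cite[Theorem 6.2]{AW} to the smooth Gaussian field $u\mapsto(Xu_1,Xu_2,Xu_3)$, which is nondegenerate at independent triples. If $T_j$ is the tangent space of $\mathbb S_j$ at $u_j$, the expected number of zeros in $\mathcal E$ is
$$\int_{\mathcal E}(2\pi)^{-3d/2}(\det G)^{-d/2}\ \E\Big[\prod_j\big|\det(X|_{T_j})\big|\ \Big|\ Xu_1=Xu_2=Xu_3=0\Big]\,du.$$
Let $Y$ be the absolute determinant of a standard Gaussian $d\times d$ matrix. Under the conditioning, the rows of $X|_{T_j}$ are independent centered Gaussian vectors with a common covariance at most $I$. By H\"older's inequality the conditional expectation is at most $\E Y^3$. A single sphere almost surely contains exactly two zeros, so the same formula gives $(2\pi)^{-d/2}\operatorname{vol}(\mathbb S_j)\,\E Y=2$.

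It remains to check that $\E Y^3\leq(d+1)^2(\E Y)^3$. The variable $Y$ is a product of independent chi variables $\xi_1,\ldots,\xi_d$, where $\E\xi_i^2=i$ and $\E\xi_i^3=(i+1)\E\xi_i$. By Cauchy--Schwarz,
\begin{equation}\label{chi}
(\E\xi_i)^2\geq\frac{i^2}{i+1}.
\end{equation}
Thus $\E\xi_i^3/(\E\xi_i)^3\leq(i+1)^2/i^2$, and the product telescopes.
\end{proof}

We may take $N=\lfloor(\frac32+c)d\rfloor$. Suppose that $[N]=A_1\cup A_2\cup A_3$ is a Reay partition, with indices read modulo $3$. For each $j$, consider the cone of vectors in $\ker X$ that are nonnegative on $A_j$, nonpositive on $A_{j+1}$ and zero on $A_{j+2}$. It is not $\{0\}$. Let $u_j$ be a unit vector on one of its extreme rays. Almost surely its support $S_j$ has size $d+1$. Put $h=(\frac12-c)d$ and $n_j=|S_j\cap S_{j+1}|$. Since $A_j$ is disjoint from $S_{j+1}$, we obtain in turn
\begin{equation}\label{sizes}
|A_j|\leq(\tfrac12+c)d-1,\qquad|S_j\cap A_j|,\ |S_j\cap A_{j+1}|\geq h+2,\qquad n_j\geq(\tfrac12-3c)d.
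\end{equation}
In a nontrivial relation $\sum_j t_ju_j=0$, all $t_j$ would be nonzero, and the three vectors $t_jX(u_j|_{A_j})$ would be equal and nonzero. But the linear spans of the three parts are independent uniform subspaces of total dimension $N\leq2d$, so almost surely they meet only in $0$. Hence $u_1,u_2,u_3$ are linearly independent.

Each $S_j$ omits at most $2cd$ elements of $A_j\cup A_{j+1}$. So there are at most $3^Ne^{\eps_cd}$ choices of the sets $A_j,S_j$, where $\eps_c$ denotes a quantity tending to $0$ with $c$. Fix one choice, and let $\mathcal E$ be the set of independent triples with the above signs.

For a triple in $\mathcal E$, let $p_j$ and $p_j'=1-p_j$ be the squared norms of $u_j$ on $A_j$ and on $A_{j+1}$. Let $\rho_j$ be the cosine of the angle between the restrictions of $-u_j$ and $u_{j+1}$ to $S_j\cap S_{j+1}$. Then $\langle u_j,u_{j+1}\rangle=-\beta_j\sqrt{p_j'p_{j+1}}$ with $0\leq\beta_j\leq\rho_j$. Write $P=p_1p_2p_3$ and $P'=p_1'p_2'p_3'$. Using $\prod_j(p_j+p_j')=1$, we get
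$$\det G=P+P'-2\beta_1\beta_2\beta_3\sqrt{PP'}+\sum_j(1-\beta_j^2)\,p_j'p_{j+1}(p_{j+2}+p_{j+2}').$$
Let $s=\prod_j(1-\beta_j^2)^{1/3}$. By the AM--GM inequality, $s\leq1-(\beta_1\beta_2\beta_3)^{2/3}\leq1-\beta_1\beta_2\beta_3$, so the first three terms sum to at least $sP+sP'$. We are left with the eight monomials of $\prod_j(p_j+p_j')$, with coefficients that have geometric mean $s$ and are each at least $s^3$. Hence
$$\det G\geq8s\sqrt{PP'}\qquad\text{and}\qquad\det G\geq s^3.$$
We use these bounds with exponents $h$ and $cd$, which sum to $d/2$. For $c\leq\frac1{36}$, (\ref{sizes}) gives $h/3+cd\leq(\frac13+4c)n_j$, and so
$$(\det G)^{-d/2}\leq\prod_j(4p_jp_j')^{-h/2}\,(1-\rho_j^2)^{-(\frac13+4c)n_j}.$$

Now let the $u_j$ be independent and uniform. The three numbers $p_j$, and the six directions that define the $\rho_j$, are then independent, and the directions are uniform. The law of $p_j$ is $\operatorname{Beta}(\frac a2,\frac b2)$ with $a+b=d+1$ and $a,b\geq h+2$. By log-convexity of the Beta function,
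$$\E(4p_jp_j')^{-h/2}=2^{-h}\,\frac{\mathrm B(\frac{a-h}2,\frac{b-h}2)}{\mathrm B(\frac a2,\frac b2)}\leq\frac{2^{-h}}{\mathrm B(\frac{d+1}4,\frac{d+1}4)}\leq Cd\,2^{cd}.$$
On $\mathcal E$, the six directions have nonnegative coordinates. By Lemma \ref{numeric} in the appendix, for small $c$ the factor involving $\rho_j$, restricted to these signs, has expectation at most $0.331^{n_j}$. Lemma \ref{kinematic} and a union bound now show that, for large $d$,
$$\bbP(\text{a $(3,2)$-Reay partition exists})\leq(3\cdot0.331)^{3d/2}e^{\eps_cd}=0.993^{3d/2}e^{\eps_cd}.$$
This tends to $0$ when $c$ is small, which completes the proof of Theorem \ref{three}. \qed

\section{Open problems}

Our proofs give a very large $r_0$ and a very small $c$, and we have not tried to improve either. They do not locate the threshold for three parts.

\begin{ques}
Is there a constant $c_3$ such that the threshold for a $(3,2)$-Reay partition is $(c_3+o(1))d$, and what is its value? What is the smallest $r>2$ for which the threshold for an $(r,2)$-Reay partition is $(1+o(1))rd/2$?
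\end{ques}

Proposition \ref{near} uses a linear number of spare points, so our method does not reach the bound (\ref{dim}) itself.

\begin{ques}
Fix a large $r$, and let $d\to\infty$ through even values. Do exactly $r(d+2)/2$ Gaussian points have an $(r,2)$-Reay partition with high probability?
\end{ques}

\section{Appendix -- a numerical estimate}

\begin{lem}\label{numeric}
Let $v,w$ be independent uniform unit vectors in $\R^n$. There is an absolute constant $\delta>0$ such that for all large $n$,
$$\E\Big[\one_{\{v\geq0,\ w\geq0\}}\,\big(1-\langle v,w\rangle^2\big)^{-(\frac13+\delta)n}\Big]\leq0.331^n.$$
\end{lem}
\begin{proof}
Let $v,w$ be the directions of independent standard Gaussian vectors $g,g'$, and let $0\leq t\leq\sqrt3/2$. The quadrant probability for a Gaussian pair with correlation $t$ gives
$$\E\big[\one_{\{g\geq0,\ g'\geq0\}}\,e^{t\langle g,g'\rangle}\big]=\Big(\frac{\arccos(-t)}{2\pi\sqrt{1-t^2}}\Big)^n.$$
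The ratio $y=2|g||g'|/(|g|^2+|g'|^2)$ is independent of $|g|^2+|g'|^2$, and $\E y\geq\frac n{n+1}$ by (\ref{chi}). For $0\leq s\leq\sqrt3/2$, Jensen's inequality gives $\E e^{s|g||g'|}=\E(1-sy)^{-n}\geq(1-s)^{-n}/C$. Norms and directions are independent, so taking $s=t\rho$ with $0\leq\rho\leq1$, we obtain
$$\bbP\big(v\geq0,\ w\geq0,\ \langle v,w\rangle\geq\rho\big)\leq C\varphi_t(\rho)^n,\qquad
\varphi_t(\rho)=\frac{\arccos(-t)}{2\pi\sqrt{1-t^2}}\,(1-t\rho).$$
Let $f(\rho)=0.33(1-\rho^2)^{1/3}$. On each interval in the table below we have $\varphi_t\leq f$. Since $\varphi_t$ is affine and $f$ is concave, it suffices to compare them at the two endpoints:
\[\def\arraystretch{1.4}
\begin{array}{|c|c|c|c|c|}
\hline
\text{interval}&t&\varphi_t(\rho)&\varphi_t\text{ is at most}&f\text{ is at least}\\
\hline
{[0,\ .75]}&0&\frac14&.2500,\ .2500&.3300,\ .2504\\
\hline
{[.75,\ .88]}&1/\sqrt2&\frac38(\sqrt2-\rho)&.2491,\ .2004&.2504,\ .2006\\
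\hline
{[.88,\ .96]}&\sqrt3/2&\frac5{12}(2-\sqrt3\rho)&.1983,\ .1406&.2006,\ .1409\\
\hline
\end{array}\]
Cut $[0,0.96]$ into $n$ equal intervals. On each, the function $(1-\rho^2)^{-(\frac13+\delta)n}$ varies by a bounded factor. As $1-0.96^2=0.0784$, the range $\langle v,w\rangle\leq0.96$ contributes at most $Cn(0.33\cdot0.0784^{-\delta})^n$.

For the remaining range, note that $\bbP(v\geq0)=2^{-n}$, and that $\langle v,w\rangle$ is independent of $v$ with density at most $\sqrt n\,(1-\rho^2)^{(n-3)/2}$. This range therefore contributes at most $C\sqrt n\,(\frac12\cdot0.0784^{1/6-\delta})^n$. Since $\frac12\cdot0.0784^{1/6}<0.328$, the lemma holds for small $\delta$.
\end{proof}

\end{document}
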